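# Super-Resolving Structures Thinner than a Pixel: Near-Optimal Recovery of Piecewise Algebraic Scenes from a Randomly Posed Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Arbitrary-scale image super-resolution (ASISR) turns a pixel image into a function on the plane. Xie et al. built rotation symmetry into this task to protect geometric patterns, but their analysis needs twice differentiable images and does not bound the recovery error. We determine that error, up to logarithms, for piecewise algebraic scenes. Pixels are point samples on a square grid of mesh $\delta$, and $L^1$ errors are averaged over a uniformly random rotation and shift of the grid. We construct a method whose recovery error and equivariance error are at most $\delta^2\,\mathrm{polylog}(1/\delta)$ for every scene in the unit disc whose superlevel sets are semialgebraic of bounded complexity. No minimum feature size is assumed, so cusps, junctions and curves much thinner than a pixel are covered. With a receptive radius of order $R\le1/\delta$ pixels, the errors are at most $(\delta/R)\,\mathrm{polylog}\,R$. Both recovery rates are optimal up to logarithms. If only $t$ equally spaced orientations occur, every method has worst-case error at least of order $\delta/t$. The upper bounds follow from an oracle inequality for arbitrary Borel scenes of bounded support. The proof combines a new variance bound for lattice point counts with an estimator that needs only second moments of the sampling pattern.

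**Index Terms**—Arbitrary-scale super-resolution, rotation symmetry, equivariance error, lattice points, semialgebraic sets, oracle inequality.

## 1 Introduction

Image super-resolution estimates what a scene looks like between its pixels. In the arbitrary-scale version, an encoder summarizes the neighborhood of each pixel, and an implicit representation returns a value at any queried coordinate [2], [3]. The output can be magnified without limit, which raises the question of how much of the magnified detail can be correct.

Xie, Fu, Xu and Meng [1] observed that edges, shapes and repetitive textures are badly deformed at low resolution, and proposed rotation symmetry as the prior that protects them. They designed networks that are exactly equivariant under quarter turns. For a network with $t$ orientations they bounded the pointwise equivariance error at other angles by $C\delta+\hat C/t$. This bound assumes a bounded gradient and Hessian, so it excludes sharp edges. It also leaves open whether rotation symmetry makes any geometry recoverable that was not recoverable before.

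The difficulty is greatest for thin structures. A wire of length one and width $\delta^{3/2}$ crosses about $\delta^{-1}$ pixel cells but contains, on average, only $\delta^{-1/2}$ sample points. Meanwhile, in every position of the grid, a strip of width almost $\delta$ fits between two rows without containing any. Simple models that reproduce every pixel can therefore be wrong on an area far larger than the wire. The usual statistical remedy is uniform convergence over independent samples. It is unavailable here, because the whole grid is determined by three random numbers.

We show that these three numbers nevertheless suffice. All results assume point sampling, as in the analysis of [1], and concern $L^1$ errors averaged over the pose of the grid. The contributions are as follows.

(1) We prove that the number of points of a uniformly rotated and shifted grid in a bounded semialgebraic set has variance at most a constant times its mean. The constant depends only on the algebraic complexity of the set, however thin the set is (Theorem 1).

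(2) We design an estimator that reaches a near-parametric rate from this variance bound alone (Theorem 2). It also learns semialgebraic classes from pairwise independent samples with a known marginal law (Corollary 3).

(3) We assemble a local ASISR method, exactly equivariant under pixel shifts and quarter turns, and prove an oracle inequality for it. Up to logarithms, each algebraic patch needed to describe a scene costs the area of one pixel (Theorem 3). For scenes of bounded complexity and a receptive field of the size of the scene, the error is $\delta^2\,\mathrm{polylog}(1/\delta)$. An algebraic wire as above is thus recovered with vanishing relative error.

(4) We prove lower bounds for arbitrary methods. They show that our rates for piecewise algebraic scenes are optimal up to logarithms, that one logarithm is necessary, and that no fixed finite rotation group gives the same exponent (Theorem 4).

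Section 2 reviews earlier work. Section 3 presents the method and its analysis, Section 4 the lower bounds, and Section 5 the limitations. The proofs are in the supplementary material at the end.

## 2 Related Work

### 2.1 Arbitrary-scale Super-resolution and Sub-pixel Recovery

Implicit representations such as LIIF [2] and LTE [3] are the standard basis of ASISR. Their equivariant versions [1] rest on group convolutions [4], and equivariant transformers have since been developed [5].

Sub-pixel accuracy has been studied mainly for a single smooth boundary. Korostelev and Tsybakov [6] showed that a fixed grid gives minimax error of order $\delta$ at any smoothness. Independent sample locations of the same density give $\delta^{2s/(s+1)}$ for a $C^s$ boundary. The closest work to ours is that of Hall and Raimondo, who analyzed a line thrown at random onto a grid [7]. They also showed that local linear approximations to a smooth curve from gridded data have $L^1$ error within a logarithm of optimal [8]. The idea that averaging over slopes removes the grid barrier is theirs.

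With other measurements, high-order recovery of smooth interfaces is possible from exact cell averages [9], and special curves can be recovered through special sampling kernels [10]. We know of no result for point samples on a grid that is uniform over nearly touching boundaries, cusps and sub-pixel widths. That is the case treated here.

### 2.2 Randomly Rotated Lattices and Adaptive Estimation

Kendall [11] expressed the variance of a lattice point count through the Fourier transform of the set. Spherical decay estimates [12] give a variance of the order of the perimeter for dilates of convex or smooth sets [13]. For a thin set the perimeter is much larger than the area. Variance of the order of the area is known for translated thin annuli with curved boundary [14]. Theorem 1 gives the area bound uniformly over semialgebraic sets of given complexity.

Our estimator uses several known ideas. Lemma 2 is a version for measures of the container lemma of Braverman, Kol, Moran and Saxena [15], and follows their proof. The random draws are exponential mechanisms [16]. Bounded likelihood ratios permit the reuse of data, as in adaptive data analysis [17]. The merging step follows Lepski's principle [18] on dyadic partitions like those of [19]. What is new is the score in (4) below. It uses pixels only inside the current residual, and this keeps the iterates nearly independent of the grid.

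## 3 Proposed Framework for ASISR

### 3.1 Preliminary Knowledge

**Scenes and poses.** A *scene* is a Borel function $u:\mathbb R^2\to[0,1]$ of bounded support. Fix $0<\delta\le1/2$. A *pose* is a map $g(x)=\delta O(x+z)$. Unless stated otherwise, $O\in SO(2)$ and $z\in[0,1)^2$ are independent and uniform. The pixels lie at $\Lambda=g(\mathbb Z^2)$, and the image is $I_g(n)=u(g(n))$.

**Errors.** A *method* $\Phi$ is a measurable map from images to functions on $\mathbb R^2$. It has *receptive radius* $R$ if $\Phi(I)(x)$ depends only on $x$ and on the values $I(n)$ with $|n-x|\le R$. In scene coordinates its output is $\hat u_g=\Phi(I_g)\circ g^{-1}$. With $g'$ an independent pose, the recovery error and the equivariance error are

$$\mathcal R(\Phi,u)=\mathbb E\|\hat u_g-u\|_1,\qquad \mathcal E(\Phi,u)=\mathbb E\|\hat u_g-\hat u_{g'}\|_1\le2\mathcal R(\Phi,u).\tag{1}$$

**Algebraic complexity.** Let $\mathcal S_k$ be the family of Boolean combinations of $k$ sets $\{P\ge0\}$, where each $P$ is a real polynomial of degree at most $k$. The coefficients are unrestricted. We fix $k\ge4$. The letter $C$ denotes constants depending only on $k$, unless stated otherwise, and $c$ denotes positive absolute constants.

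For a bounded Borel set $A$ and $r>0$, put

$$\mathcal C_r(A)=\inf\sum_i\Big(\delta^2+\big|(A\triangle S_i)\cap2D_i\big|\Big).\tag{2}$$

The infimum is over finite covers of $\partial A$ by closed discs $D_i$ of radius at most $r$, and over models $S_i\in\mathcal S_k$. Here $2D_i$ is the concentric disc of twice the radius. For a scene, put $\mathcal C_r(u)=\int_0^1\mathcal C_r(\{u>y\})\,dy$, read as an upper integral. This quantity does not depend on the pose.

### 3.2 Method Design

In this subsection lengths are measured in pixels. Fix $R=2^L$ with an integer $L\ge1$. We first treat a binary image, sampled from the indicator of an unknown set $A$.

**Block module.** A *block* $Q$ is a half-open square of side $1,2,4,\dots$ or $R$. Within $Q$ we write $A$ for $A\cap Q$, $\mu$ for area, and $N(E)$ for the number of pixels in $E$. The loss of a set $V\subset Q$ is $\ell(V)=\mu(A\triangle V)$.

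Fix a finite dictionary $\mathcal V$ of sets $S\cap Q$ with $S\in\mathcal S_k$. We require that it contain $\emptyset$ and $Q$, and that every such set differ from a member by measure at most $1$. By Haussler's theorem [20], a class of VC dimension $v$ has an $\varepsilon$-cover of size $O_v(\varepsilon^{-v})$ under any probability measure. Since $\mathcal S_k$ has finite VC dimension, we can take $|\mathcal V|\le R^C$. Set

$$H=\ln(R^2|\mathcal V|),\qquad K_j=2^{-j}R^2\quad(0\le j\le2L).$$

For two candidates $V,V'$ we have the identity

$$\ell(V)-\ell(V')=\mu(V\triangle V')-2\mu\big((A\triangle V')\cap(V\triangle V')\big).\tag{3}$$

The first term on the right does not involve $A$ and can be computed exactly. We estimate only the second term from the image, and define

$$s(V\mid V')=\mu(V\triangle V')-2N\big((A\triangle V')\cap(V\triangle V')\big).\tag{4}$$

A candidate that adds a strip between two rows of pixels is thereby charged the full area of the strip.

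The module starts from $V_0=\emptyset$, which counts as accepted. For $j=1,\dots,2L$, it draws $V_j\in\mathcal V$ with probabilities proportional to

$$\exp\big(-8H\,s(V\mid V_{j-1})/K_j\big).\tag{5}$$

It accepts $V_j$ if

$$N(A\triangle V_j)\le K_j/2\quad\text{and}\quad\mu(V_j\triangle V_{j-1})\le4K_j,\tag{6}$$

and stops otherwise. It returns the last accepted pair $(V_j,K_j)$, denoted $(V_Q,K_Q)$. The number $K_Q$ serves as an error bar for $V_Q$.

**Merging module.** Run the block module on every dyadic sub-block of a *root* block of side $R$. For blocks of side $1$, put $W_Q=V_Q$. For a larger block, let $W'_Q$ be the union of the outputs of its four children, and put

$$W_Q=\begin{cases}W'_Q&\text{if }\mu(W'_Q\triangle V_Q)\le2K_Q,\\ V_Q&\text{otherwise.}\end{cases}\tag{7}$$

The output on a root $Q$ is $W_Q$, with one exception: if all pixels of the root have the same value, the output is that constant.

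**Constructing the entire method.** Tile the plane by roots in an auxiliary coordinate frame, whose rotation and offset modulo $R\mathbb Z^2$ are uniformly random. The dictionaries are fixed once for each block size and carried along with the frame. For a binary image $I$, let $\Phi_0(I)(x)$ be the probability, over the frame and the draws, that $x$ belongs to the output. For a general image define

$$\Phi_R(I)=\int_0^1\Phi_0(\mathbf 1\{I>y\})\,dy.\tag{8}$$

The method $\Phi_R$ is deterministic, has receptive radius $2R$, and depends only on $k$ and $R$. The law of the frame is invariant under rigid motions, so $\Phi_R$ commutes exactly with pixel shifts and quarter turns. It therefore has the same exact symmetry as the $t=4$ networks of [1].

### 3.3 Error Analysis for the Proposed Method

**Error of one pixel count.** We begin with the only property of the grid's second moments that we use.

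**Theorem 1.** *For every bounded $W\in\mathcal S_k$ and a uniformly random pose,*

$$\operatorname{Var}\,\#(\Lambda\cap W)\le C\,|W|/\delta^2.$$

Up to the constant, this is the variance for a Poisson pattern. The rotation is essential. Under shifts alone, a horizontal strip of length $b\ge1$ and width $h\le1/2$, in pixel units, has mean count $bh$ and variance of order $b^2h$.

**Error on one block.** The next theorem says that the error bar is reliable even when the block is too complicated for the dictionary. When the dictionary fits, the error bar is also small.

**Theorem 2.** *Work in pixel units with a uniformly random pose. Fix a block $Q$ and a Borel set $A\subset Q$. Partition $Q$ into blocks $Q_1,\dots,Q_n$, choose $S_i\in\mathcal S_k$, and put $a=\sum_i\mu((A\triangle S_i)\cap Q_i)$. Let $U_Q=\ell(V_Q)\,\mathbf 1\{\ell(V_Q)>K_Q\}$. Then*

$$\mathbb E\,U_Q\le CL^C(n+a).$$

*If $n=1$, then also $\mathbb E\,K_Q\le CL^C(1+a)$.*

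**Error of the entire method.** Our main result is the following.

**Theorem 3.** *For every scene $u$, every $R=2^L\ge2$ and a uniformly random pose,*

$$\tfrac12\,\mathcal E(\Phi_R,u)\le\mathcal R(\Phi_R,u)\le C\,L^C\,\mathcal C_{R\delta}(u).$$

The method is not told the discs or the models in (2). Nothing is assumed about curvature, corner angles, contrast, or the distance between boundaries.

### 3.4 Typical Examples

**Piecewise algebraic scenes.** Let $\mathcal U_k$ consist of the scenes supported in the closed unit disc with $\{u>y\}\in\mathcal S_k$ for all $y\in(0,1)$. For suitable $k$, it contains all piecewise polynomial scenes in the disc with a given number of semialgebraic pieces of given complexity and degree.

**Corollary 1.** *If $u\in\mathcal U_k$ and $R\le2/\delta$, then $\mathcal R(\Phi_R,u)\le CL^C\delta/R$. If $1/\delta\le R\le2/\delta$, then every scene $u$ supported in the closed unit disc satisfies*

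$$\mathcal R(\Phi_R,u)\le C\big(\log_2\tfrac1\delta\big)^C\Big(\delta^2+\inf_{v\in\mathcal U_k}\|u-v\|_1\Big).$$

Displaying a true image on a grid $R$ times finer already incurs an error of order $\delta/R$ along its edges. In this sense a receptive radius of order $R$ supports magnification by almost $R$.

**Piecewise smooth scenes with arbitrary contacts.** Let $s\ge1$, and give $C^s(\mathbb R^2)$ its Hölder norm. For integer $s$ this means that derivatives of order $s-1$ are Lipschitz. Take functions $\varphi_1,\dots,\varphi_m$, and $[0,1]$-valued functions $f_\sigma$ for $\sigma\in\{0,1\}^m$, all of $C^s$ norm at most $M$. Assume

$$|\{x:|x|\le3,\ |\varphi_j(x)|\le\varepsilon\}|\le M\varepsilon\qquad(\varepsilon>0,\ 1\le j\le m).\tag{9}$$

This holds for some $M$ if each $\varphi_j$ is $C^1$ with nonzero gradient on its zero set. Put $\sigma(x)=(\mathbf 1\{\varphi_j(x)\ge0\})_j$. Let $u(x)=f_{\sigma(x)}(x)$ in the closed unit disc, and $u=0$ outside. Different edges may cross, touch, or run arbitrarily close together.

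**Corollary 2.** *If $k\ge\max(s,m+2^m+1)$, such a scene satisfies*

$$\mathcal R(\Phi_R,u)\le C_{k,M}\,L^C\big(\delta/R+\delta^{2s/(s+1)}\big).$$

The second term is the rate that independent sample locations give for one isolated boundary [6]. The method does not need to know $s$ or $M$.

**Pairwise independent samples.** The block module is not specific to grids. Define $\mathcal S_k$ in $\mathbb R^q$ as above.

**Corollary 3.** *Let $\nu$ be a known Borel probability measure on $\mathbb R^q$, and let $x_1,\dots,x_n$, $n\ge2$, be pairwise independent with law $\nu$. There is a randomized rule which, given the pairs $(x_i,\mathbf 1_A(x_i))$ for a Borel set $A$, returns $V\in\mathcal S_k$ with*

$$\mathbb E\,\nu(A\triangle V)\le C(\log_2 n)^C\Big(\frac1n+\inf_{S\in\mathcal S_k}\nu(A\triangle S)\Big),\qquad C=C(k,q).$$

## 4 Optimality Results

### 4.1 Lower Bounds for Arbitrary Methods

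Rectangles suffice to show sharpness. For $0\le a\le\frac12$, let $u_a\in\mathcal U_4$ be the indicator of $[-\frac12,\frac12]\times[-\frac12,a]$. For a method $\Psi$, write $\mathcal R^*=\sup_a\mathcal R(\Psi,u_a)$ and $\mathcal E^*=\sup_a\mathcal E(\Psi,u_a)$.

**Theorem 4.** *Let $\Psi$ be any method.*

*(i) We have $\mathcal R^*\ge c\,\delta^2\log(1/\delta)$. If $\Psi$ has receptive radius $R\in[2,1/\delta]$, then $\mathcal R^*\ge c\,\delta(\log R)/R$.*

*(ii) If $\mathcal R^*\le1/8$, then $\mathcal E^*\ge\delta^2/32$.*

*(iii) Suppose instead that $O$ is uniform on the $t$ rotations by multiples of $2\pi/t$, with $z$ still uniform. If $\mathcal R^*\le1/8$, then $2\mathcal R^*\ge\mathcal E^*\ge\delta/(32t)$.*

The condition $\mathcal R^*\le1/8$ excludes methods such as the zero map, which are equivariant but recover nothing. Part (iii) and Corollary 1 show that full rotation symmetry of the data changes the exponent of the error from $1$ to $2$.

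### 4.2 Ablation of the Ingredients

**Fitting the pixels is not enough.** For every pose, the open strip between the two rows nearest the origin meets the unit disc in area at least $c\delta$. The indicator of this intersection belongs to $\mathcal U_4$ and has the same pixels as the zero scene. A rule that merely returns an exact fit from $\mathcal U_k$ can thus have error $c\delta$ in every pose. The same pair shows that no method has error $o(\delta)$ uniformly over both scenes and poses.

**Few parameters are not enough.** Classical aliasing survives random rotation. Consider the gratings $u_{\xi,\phi}=\frac12(1+\cos(2\pi\xi\cdot x+\phi))$ on the unit disc, with $\phi$ uniform and $\xi$ uniform in $|\xi|\le2/\delta$. Put $\omega=Oe_1/\delta$. The parameters $(\xi,\phi)$ and $(\xi+\omega,\phi-2\pi z_1)$ give the same pixels. The $L^1$ distance of the two gratings is at least their squared $L^2$ distance, whose mean over $\phi$ is

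$$\tfrac14\int_{|x|\le1}\big(1-\cos(2\pi\omega\cdot x-2\pi z_1)\big)\,dx\ge c.$$

This pairing preserves measure and stays in the family when $|\xi|\le1/\delta$. Every method therefore has average error at least $c$ on this three-parameter family. Of the patterns named in [1], edges and shapes can be recovered, but fine repetitive textures in general cannot.

## 5 Conclusion

For point samples in uniformly random pose, piecewise algebraic scenes of bounded complexity can be recovered to within the area of polylogarithmically many pixels, however thin their features are. The same method adapts to scenes that are only locally and approximately algebraic, and its dependence on the receptive field is optimal up to logarithms.

The guarantees are averages over the pose, and the exponent of the logarithm depends on $k$ and is not optimized. Sensors that blur before sampling are not covered. The method is a mathematical construction, and we do not claim that training a given network finds it. Whether the single logarithm of Theorem 4 can be attained on all of $\mathcal U_k$ is open.

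## Supplementary Material

### A. Proof of Theorem 1

We use the following standard facts on semialgebraic sets [22]. Anything defined by a fixed first-order formula from sets of bounded complexity is semialgebraic of bounded complexity. Such a function of one variable is monotone on each of boundedly many intervals. Such a planar set with empty interior is a disjoint union of boundedly many points and $C^1$ arcs. All bounds are independent of the real coefficients.

For a finite measure $\sigma$, let $\|\hat\sigma\|_\rho$ be the root mean square of $\hat\sigma(\xi)=\int e^{-2\pi i\xi\cdot x}d\sigma(x)$ over the circle $|\xi|=\rho$. Write $\mathcal H^1$ for length.

**Lemma 1.** *Let $\Gamma$ be a bounded semialgebraic set with empty interior, and let $w:\Gamma\to[-1,1]$ be semialgebraic. Then $\sigma=w\,\mathcal H^1|_\Gamma$ satisfies $\|\hat\sigma\|_\rho^2\le C\,\mathcal H^1(\Gamma)/\rho$ for all $\rho>0$, where $C$ depends only on the complexities of $\Gamma$ and $w$.*

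*Proof.* Cut $\Gamma$ into boundedly many arcs, on each of which the tangent stays within $\pi/8$ of a fixed multiple of $\pi/4$. It suffices to treat one arc. After a rotation it is the graph of a $C^1$ function $\gamma$ with $|\gamma'|\le1/2$, and $d\sigma=b(t)\,dt$ with $|b|\le2$. Let $r(t,t')$ be the distance between the points with parameters $t$ and $t'$. Averaging over the circle gives

$$\|\hat\sigma\|_\rho^2=\iint J_0\big(2\pi\rho\,r(t,t')\big)\,b(t)b(t')\,dt'\,dt,$$

where $J_0$ is the Bessel function. Fix $t$. On either side of $t$,

$$\Big|\frac{\partial r}{\partial t'}\Big|=\frac{|t'-t+(\gamma(t')-\gamma(t))\gamma'(t')|}{r}\ge\frac{3/4}{\sqrt{5/4}}>\frac12.$$

Use $r$ as the variable on each side. The inner integral becomes a sum of two integrals $\int J_0(2\pi\rho r)\,\alpha(r)\,dr$, where $|\alpha|\le4$ and $\alpha$ is semialgebraic of bounded complexity. Hence $\alpha$ has boundedly many monotone pieces. Since $\sup_T|\int_0^TJ_0|<\infty$, the second mean value theorem bounds the integral over each piece by $C/\rho$. Integrating in $t$ proves the lemma. ∎

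*Proof of Theorem 1.* Rescale so that $\delta=1$. Replacing $W$ by its interior changes it by a null set. For fixed $O$, the count is a periodic function of $z$ with Fourier coefficients $\widehat{\mathbf 1_W}(On)$. Parseval's identity gives Kendall's formula

$$\operatorname{Var}\,\#(\Lambda\cap W)=\sum_{n\in\mathbb Z^2\setminus\{0\}}\|\widehat{\mathbf 1_W}\|_{|n|}^2.\tag{10}$$

Let $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus W)$, so that $|\nabla d|=1$ almost everywhere on $W$. Set $\nabla d=0$ where it is undefined. The function $d$, its partial derivatives and the sets $\Gamma_\tau=\{d=\tau\}$ have bounded complexity. For $\tau>0$ the set $\Gamma_\tau$ has empty interior. Put

$$\sigma_\tau=\mathcal H^1|_{\Gamma_\tau},\qquad\lambda(\tau)=\mathcal H^1(\Gamma_\tau),\qquad F(\tau)=\int_0^\tau\sqrt\lambda.$$

The coarea formula gives $\int_0^\infty\lambda=|W|$.

Given $\rho>0$, write $\mathbf 1_W=f_1+f_2$ with $f_2=\min(1,\rho d)$. The function $f_2$ is Lipschitz with compact support. By the coarea formula again,

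$$\hat f_1=\int_0^{1/\rho}(1-\rho\tau)\,\hat\sigma_\tau\,d\tau,\qquad\widehat{\partial_if_2}=\rho\int_0^{1/\rho}\widehat{(\partial_id)\,\sigma_\tau}\,d\tau.$$

On $|\xi|=\rho$ we have $2\pi\rho|\hat f_2|\le|\widehat{\partial_1f_2}|+|\widehat{\partial_2f_2}|$. Lemma 1 and Minkowski's inequality therefore yield

$$\|\widehat{\mathbf 1_W}\|_\rho^2\le C\rho^{-1}F(1/\rho)^2.$$

The right side is nonincreasing in $\rho$. There are $8j$ lattice points with $|n|_\infty=j$, and each has $|n|\ge j$. So (10) is at most

$$C\sum_{j\ge1}F(1/j)^2\le C\int_0^\infty F(1/\rho)^2d\rho=C\int_0^\infty\Big(\frac{F(\tau)}\tau\Big)^2d\tau\le4C\int_0^\infty\lambda=4C|W|.$$

The last inequality is Hardy's. ∎

### B. Proof of Theorem 2

**Lemma 2** (after [15]). *Let $\nu$ be a Borel probability measure on $\mathbb R^q$ and let $0<\eta<1$. There are at most $C\eta^{-C}$ pairs $T^-\subset T^+$ of sets in $\mathcal S_{k'}$, each with $\nu(T^+\setminus T^-)\le\eta$, such that every $T\in\mathcal S_k$ satisfies $T^-\subset T\subset T^+$ for some pair. Here $C$ and $k'$ depend only on $k$ and $q$.*

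*Proof.* First consider $T=\{P\ge0\}$. Let $p$ be the dimension of the space of polynomials of degree at most $k$. The class $\mathcal S_{2p}$ has finite VC dimension. By the $\varepsilon$-net theorem [21], some set $Z$ of at most $C\eta^{-2}$ points meets every member of $\mathcal S_{2p}$ whose measure exceeds $\eta$.

Consider the $|Z|+p$ linear functionals given by evaluation at points of $Z$ and by the coefficients. Take the polynomials on which each functional is zero or has the same sign as on $P$. They form a pointed polyhedral cone containing $P$. By Carathéodory's theorem, $P$ is a combination with positive weights of at most $p$ generators $P_i$ of its extreme rays. Put

$$T^-=\bigcap_i\{P_i\ge0\},\qquad\mathbb R^q\setminus T^+=\bigcap_i\{P_i\le0\}\cap\bigcup_i\{P_i<0\}.$$

Then $T^-\subset T\subset T^+$. A point of $Z$ with $P\ge0$ lies in $T^-$, and one with $P<0$ lies outside $T^+$. Thus $T^+\setminus T^-\in\mathcal S_{2p}$ misses $Z$, and its measure is at most $\eta$.

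Every extreme ray lies on a line cut out by $p-1$ of the functionals. As $P$ varies, at most $2(|Z|+p)^{p-1}$ rays occur, and hence at most $C\eta^{-C}$ pairs.

For a Boolean combination $T$ of $T_1,\dots,T_k$, apply this with $\eta/k$. Let $G=\bigcup_i(T_i^+\setminus T_i^-)$, and let $T'$ be the same combination of the sets $T_i^-$. Then $T'\setminus G\subset T\subset T'\cup G$ and $\nu(G)\le\eta$. ∎

From now on let $\eta=1/(128H)$, and note that $1\le H\le CL$. For $E\subset Q$ and $V\in\mathcal V$ define

$$\operatorname{dev}(E)=\max_{T}|N(E\cap T)-\mu(E\cap T)|,\qquad X(V)=\big(\operatorname{dev}(A\triangle V)-\eta\,\ell(V)\big)_+.$$

The maximum is over $T=V'\triangle V''$ with $V',V''\in\mathcal V$, which includes $T=Q$.

**Lemma 3.** *In the setting of Theorem 2, every fixed $V\in\mathcal V$ satisfies $\mathbb E X(V)\le B$, where $B=3a+CL^Cn$.*

*Proof.* Put $E_i=(S_i\triangle V)\cap Q_i$. If $\mu(E_i)=0$, then $\operatorname{dev}(E_i)=0$ almost surely. Otherwise apply Lemma 2 to normalized $\mu$ on $E_i$, with $2k$ and $\eta/2$. Since $N$ and $\mu$ are monotone,

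$$\operatorname{dev}(E_i)\le\tfrac\eta2\mu(E_i)+Y_i,\qquad Y_i=\max_{T^\pm}|N(E_i\cap T^\pm)-\mu(E_i\cap T^\pm)|.$$

The sets $E_i\cap T^\pm$ are nonrandom and of bounded complexity. Summing Theorem 1 over them gives $\mathbb EY_i^2\le C\eta^{-C}\mu(E_i)$. Using $(y-b)_+\le y^2/(4b)$ for $b>0$, we get

$$\mathbb E\big(\operatorname{dev}(E_i)-\eta\mu(E_i)\big)_+\le\frac{\mathbb EY_i^2}{2\eta\mu(E_i)}\le CL^C.$$

The sets $A\triangle V$ and $\bigcup_iE_i$ differ by a set $D$ of measure $a$. Hence

$$\operatorname{dev}(A\triangle V)\le\sum_i\operatorname{dev}(E_i)+N(D)+a,\qquad\sum_i\mu(E_i)\le\ell(V)+a.$$

Since $\mathbb EN(D)=a$ and $\eta\le1$, the lemma follows. ∎

Lemma 3 concerns a fixed $V$, whereas the iterates depend on the grid. The main step is to transfer it to them.

*Proof of Theorem 2.* Call a drawn iterate $V_j$, or $V_0$, *safe* if $X(V_j)\le\eta K_j$.

*Step 1: accepted iterates.* If $j\ge1$ and $V_j$ is accepted, then (6) gives

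$$\ell(V_j)\le N(A\triangle V_j)+\operatorname{dev}(A\triangle V_j)\le K_j/2+\eta\,\ell(V_j)+X(V_j).$$

Also $\ell(V_0)\le\mu(Q)\le K_0$. Since $\eta\le1/128$, every accepted iterate satisfies

$$\ell(V_j)\le K_j+2X(V_j),\qquad\text{and }\ \ell(V_j)\le K_j\ \text{ if it is safe.}\tag{11}$$

*Step 2: decoupling from the grid.* For $j\ge1$, let $G_j$ be the probability law on $\mathcal V$ proportional to $\exp(-8H\ell(V)/K_j)$. Let $G_0$ be the point mass at $\emptyset$. These laws do not depend on the grid. Let $\mathcal A_j$ be the event that $V_0,\dots,V_{j-1}$ are all accepted and safe, with $\mathcal A_0$ the sure event.

On $\mathcal A_j$ with $j\ge1$, safety and (11) give

$$\operatorname{dev}(A\triangle V_{j-1})\le2\eta K_{j-1}=4\eta K_j.$$

Comparing (3) and (4), we obtain for all $V\in\mathcal V$ simultaneously

$$\big|s(V\mid V_{j-1})-\ell(V)+\ell(V_{j-1})\big|\le8\eta K_j.$$

Up to a constant independent of $V$, the exponent in (5) is therefore within $64H\eta=1/2$ of the exponent defining $G_j$. Condition on the grid and on the earlier draws, which together determine $\mathcal A_j$. On $\mathcal A_j$, the conditional law of $V_j$ is at most $e\,G_j\le3G_j$. Hence, for every nonnegative function $f$ and every $j\ge0$,

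$$\mathbb E\big[\mathbf 1_{\mathcal A_j}f(N,V_j)\big]\le3\sum_{V\in\mathcal V}G_j(V)\,\mathbb Ef(N,V).\tag{12}$$

In particular, Lemma 3 shows that $\Xi=\sum_{j=0}^{2L}\mathbf 1_{\mathcal A_j}X(V_j)$ satisfies

$$\mathbb E\,\Xi\le3(2L+1)B.\tag{13}$$

*Step 3: the error bar is reliable.* If all accepted iterates are safe, then $U_Q=0$ by (11). Otherwise let $V_j$ be the first accepted unsafe iterate. Then $\mathcal A_j$ holds and $K_j<X(V_j)/\eta$. By (6), the later accepted steps change the set by measure at most $\sum_{i>j}4K_i\le4K_j$. So

$$\ell(V_Q)\le5K_j+2X(V_j)\le6X(V_j)/\eta.$$

Thus $U_Q\le6\,\Xi/\eta$ in all cases, and (13) proves the first claim.

*Step 4: the error bar is small.* Let $n=1$, so that $\min_{\mathcal V}\ell\le a+1$. If no iterate is rejected, then $K_Q=1$. Suppose that $V_j$ is rejected, so that $K_Q=2K_j$.

If one of $V_0,\dots,V_j$ is unsafe, let $V_i$ be the first. Then $\mathcal A_i$ holds and $K_Q\le2K_i\le2\,\Xi/\eta$.

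If all of them are safe, then $\mathcal A_j$ holds and $\ell(V_j)>K_j/4$. Indeed, otherwise we would have

$$N(A\triangle V_j)\le(1+\eta)\tfrac{K_j}4+\eta K_j\le\tfrac{K_j}2,\qquad\mu(V_j\triangle V_{j-1})\le\tfrac{K_j}4+2K_j,$$

and $V_j$ would be accepted. Now either $K_Q<16(a+1)$, or $K_j\ge8(a+1)$. In the latter case, comparison with a minimizer of $\ell$ gives

$$G_j\{\ell>K_j/4\}\le|\mathcal V|\,e^{-H}=R^{-2}.$$

By (12), this last case has probability at most $3R^{-2}$ for each $j$. Altogether,

$$\mathbb EK_Q\le16(a+1)+\frac2\eta\,\mathbb E\,\Xi+\sum_{j\ge1}2K_j\cdot3R^{-2}\le CL^C(1+a).\qquad∎$$

### C. Proof of Theorem 3

Rescale so that $\delta=1$. Given the pose, the auxiliary frame expressed in scene coordinates still has its invariant law. It is therefore independent of the pose. Condition on it. All blocks and dictionaries are then fixed in the scene, and the grid remains uniformly random, so Theorem 2 applies.

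We have $u=\int_0^1\mathbf 1\{u>y\}\,dy$. By (8) and the triangle inequality, it suffices to prove the following: for a bounded Borel set $A$ and a fixed frame, the expected error of the binary output is at most $CL^C\mathcal C_R(A)$.

*Step 1: merging.* With losses measured inside $Q$, rule (7) gives

$$\ell(W_Q)\le3K_Q+U_Q,\qquad\ell(W_Q)\le\ell(W'_Q)+U_Q,\tag{14}$$

the second for blocks of side larger than $1$. The first holds because $\mu(W_Q\triangle V_Q)\le2K_Q$ and $\ell(V_Q)\le K_Q+U_Q$. The second is immediate unless $\mu(W'_Q\triangle V_Q)>2K_Q$ and $\ell(V_Q)\le K_Q$. In that case $\ell(W'_Q)>K_Q\ge\ell(W_Q)$.

Let $\mathcal P$ be a dyadic partition of a root $Q_0$. Give each $Q\in\mathcal P$ a model in $\mathcal S_k$, with error $a_Q$ on $Q$. Apply the first inequality of (14) to the members of $\mathcal P$ and the second to their strict ancestors. This gives

$$\ell(W_{Q_0})\le3\sum_{Q\in\mathcal P}K_Q+\sum_{Q'}U_{Q'},$$

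where $Q'$ runs over the members of $\mathcal P$ and their ancestors. Apply Theorem 2 to each $Q'$ with the partition induced by $\mathcal P$. Each member of $\mathcal P$ lies in at most $L+1$ such blocks, so

$$\mathbb E\,\ell(W_{Q_0})\le CL^C\sum_{Q\in\mathcal P}(1+a_Q).\tag{15}$$

If the exception for constant roots is used, the output $V\in\{\emptyset,Q_0\}$ has $N(A\triangle V)=0$. Then $\operatorname{dev}(A\triangle V)\ge\ell(V)$, so $\ell(V)\le2X(\emptyset)+2X(Q_0)$. By Lemma 3, the bound (15) therefore also holds for the final output on $Q_0$. A root disjoint from $\partial A$ lies in $A$ or in its complement, and it contains a pixel because $R\ge2$. Its output is exact.

*Step 2: from discs to blocks.* Take discs $D_i$ of radii $r_i\le R$ and models $S_i$ as in (2). If $r_i\ge2$, mark the dyadic blocks with side in $(r_i/4,r_i/2]$ that meet $D_i$. They lie in $2D_i$, and we give them the model $S_i$. If $r_i<2$, mark the unit blocks that meet $D_i$ and give them the empty model, whose error is at most $1$. Each disc marks at most $100$ blocks.

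Keep the maximal marked blocks. In each root containing one, complete them to a dyadic partition by adding siblings of these blocks and of their ancestors. This adds at most $3L$ blocks per marked block. The added blocks miss $\partial A$, so a constant model is exact on them. Summing over these roots,

$$\sum_Q(1+a_Q)\le CL\sum_i\big(1+|(A\triangle S_i)\cap2D_i|\big).$$

All other roots miss $\partial A$. Sum (15) and take the infimum over covers. Restoring the scale multiplies both sides by $\delta^2$. The bound on $\mathcal E$ follows from (1). ∎

### D. Proofs of the Corollaries

*Corollary 1.* The boundary of $\{u>y\}$ lies in the unit disc and in the zero sets of at most $k$ nonzero polynomials of degree at most $k$. Such a zero set has boundedly many components and meets each line of a generic square grid at most $k$ times. Its part in the disc is therefore covered by $C/r$ discs of radius $r\le1$. Take $r=\min(R\delta,1)$ and $S_i=\{u>y\}$. Then $\mathcal C_{R\delta}(u)\le C\delta/R$.

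For the second claim, cover the boundary by the unit disc itself and use the model $\{v>y\}$. Then apply the identity $\int_0^1|\{u>y\}\triangle\{v>y\}|\,dy=\|u-v\|_1$. ∎

*Corollary 2.* Here constants may depend on $M$. For $r\le\min(R\delta,1)$, cover the unit disc by $O(r^{-2})$ discs of radius $r$ that meet it and whose doubles have bounded overlap. For each $y$, keep those that meet $\partial\{u>y\}$. Such a disc meets the unit circle, a set $\{\varphi_j=0\}$, or a set $\{f_\sigma=y\}$.

There are $O(1/r)$ discs of the first kind. A disc of the second kind lies in $\{|\varphi_j|\le Cr\}$, so by (9) there are $O(1/r)$ of these as well. A given disc is of the third kind for a set of $y$ of measure $O(r)$. The number of discs kept is thus $O(1/r)$ on average over $y$.

On each doubled disc, replace all $\varphi_j$ and $f_\sigma$ by their Taylor polynomials of degree less than $s$. This gives a model in $\mathcal S_k$ for $\{u>y\}$. It errs only at points of the unit disc where some $|\varphi_j|$ or $|f_\sigma-y|$ is at most $Cr^s$. By (9), Fubini's theorem and bounded overlap, the total error is $O(r^s)$ on average over $y$. Hence $\mathcal C_{R\delta}(u)\le C(\delta^2/r+r^s)$. Take $r=\min(R\delta,\delta^{2/(s+1)})$. ∎

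*Corollary 3.* For the trivial partition, Section B uses only three properties of the pattern: $\mathbb EN=\mu$, $\mu(Q)\le R^2$, and $\operatorname{Var}N(W)\le C\mu(W)$ for sets of bounded complexity. Take $Q=\mathbb R^q$, $\mu=n\nu$, and let $N$ count the samples with multiplicity. Let $R$ be the least power of two with $R^2\ge n$. Pairwise independence gives $\operatorname{Var}N(W)\le\mu(W)$ for every Borel $W$. Run the block module and use $\ell(V_Q)\le K_Q+U_Q$. Dividing by $n$ gives the claim. ∎

### E. Proof of Theorem 4

*Part (i).* If the receptive field is unrestricted, put $R=1/\delta$. Fix $x\in[-\frac12,\frac12]\times[\frac18,\frac38]$ and $0<\tau\le\frac18$. The scenes $u_{x_2+\tau}$ and $u_{x_2-\tau}$ take the values $1$ and $0$ at $x$. The method gives them the same output at $x$ whenever the rectangle

$$x+[-R\delta,R\delta]\times[-\tau,\tau]$$

contains no pixel. The probability $p(\tau)$ of this event does not depend on $x$. Integrating over $x$ and $\tau$,

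$$\int_0^{1/2}\mathcal R(\Psi,u_a)\,da\ge\frac14\int_0^{1/8}p(\tau)\,d\tau.$$

Let $n\in\mathbb Z^2$ be primitive with $|n|\le R$. The pixels lie on lines perpendicular to $On$, with spacing $\delta/|n|$ and uniform offset. Let $\mathcal B_n$ be the event that $On$ is within angle $1/(8|n|R)$ of the upward direction. Its probability is $1/(8\pi|n|R)$. These events are disjoint, because distinct primitive vectors $n,n'$ make an angle of at least $1/(|n||n'|)$.

On $\mathcal B_n$, and for $\tau\le\delta/(8|n|)$, the projection of the rectangle onto the direction $On$ has length at most $\delta/(2|n|)$. The rectangle is then empty with conditional probability at least $1/2$. Primitive vectors have positive density in $\mathbb Z^2$, so

$$\int_0^{1/8}p(\tau)\,d\tau\ge\frac{c\,\delta}R\sum_{\substack{n\text{ primitive}\\|n|\le R}}\frac1{|n|^2}\ge\frac{c\,\delta\log R}R.$$

*Parts (ii) and (iii).* Let $\hat u_{a,g}$ be the output for $u_a$, and put $\bar u_a=\mathbb E\hat u_{a,g}$. Jensen's inequality gives

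$$\mathbb E\|\hat u_{a,g}-\bar u_a\|_1\le\mathcal E^*,\qquad\|\bar u_0-\bar u_{1/2}\|_1\ge\tfrac12-2\mathcal R^*\ge\tfrac14.$$

Divide $[0,\frac12]$ into $n$ equal steps. Suppose that consecutive scenes $u_a,u_{a'}$ have the same pixels with probability at least $p$. Their outputs coincide on that event, so the triangle inequality gives $p\|\bar u_a-\bar u_{a'}\|_1\le2\mathcal E^*$. Summing over the steps yields $\mathcal E^*\ge p/(8n)$.

For (ii), take $n=\lceil\delta^{-2}\rceil$. Consecutive scenes differ on a strip whose expected number of pixels is at most $1/2$, so $p=1/2$ is admissible.

For (iii), take $n=\lceil\delta^{-1}\rceil$. The strip has height at most $\delta/2$. The rotation is the identity with probability $1/t$, and the strip then misses every row with probability at least $1/2$. So $p=1/(2t)$ is admissible. ∎
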